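\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[body={16cm,22cm},centering]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cr}{Cr}
\DeclareMathOperator{\Li}{Li}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
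\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tw}{\tilde\omega}
\newcommand{\eps}{\varepsilon}

\title{Morse Theory in Optimal Control:\\ Maslov Indices and Homotopy of Sublevel Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We develop a Morse theory for optimal control problems with an arbitrary compact set of control parameters. We prove that, on the space of admissible relaxed controls, the inclusion of one sublevel set of the cost into another is $k$-connected unless a Pontryagin extremal of Maslov index at most $k$ lies between them. The extremals may be abnormal, singular or chattering. We then show that an extremal of Maslov index $m$ which becomes a strict local minimum under $m$ additional constraints contributes one cell of dimension $m$, and we verify this condition for non-conjugate piecewise regular and bang-singular extremals. This gives a minimax principle with index bounds and Morse inequalities.
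\end{abstract}

\section*{Introduction}

Take two points of a complete Riemannian manifold and the energy functional on the paths that join them. Morse's theory of this functional has two halves. The local half computes the index of a geodesic by counting conjugate points. The global half explains why the index matters even for a geodesic that is known not to be a minimum.

\begin{theorem*}[Morse, see \cite{milnor}]
Suppose that the two points are not conjugate along any geodesic. Then the space of paths of energy less than $b$ is homotopy equivalent to a finite cell complex, with one $m$-dimensional cell for each geodesic of index $m$ and energy less than $b$.
\end{theorem*}

Let us now pass to an optimal control problem
\begin{equation}\label{eq:problem}
\dot q=f(u,q),\quad u\in U,\qquad (q(0),q(T))\in N,\qquad J=\int_0^T L(u,q)\,dt,
\end{equation}
with $U$ compact. Geodesics are replaced by the extremals of the Pontryagin maximum principle (PMP). These may be abnormal, may contain singular arcs, and may switch infinitely often \cite{zb}. The local half of the theory was carried over to this generality by Agrachev and Beschastnyi \cite{ab}. They attach to any extremal of finite index a curve in a Lagrangian Grassmannian, its Jacobi curve, and prove a formula that can be read as
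\begin{equation}\label{eq:ab}
\ind^-\Hess=m+\corank .
\end{equation}
Here $m$ is a suitably normalized Maslov index of the Jacobi curve, and the corank is that of the end-point map. We call $m$ the \emph{Maslov index of the extremal}.

Our subject is the global half: what does $m$ say about the space of all admissible controls? An answer is of practical use as well. Extremals of positive index are the barriers between the local minima that a numerical method can find, and Morse inequalities can show that a list of extremals is incomplete.

The classical proof breaks down in three places. The admissible controls do not form a manifold, because $U$ may have corners or be finite and because the boundary conditions are singular at abnormal extremals. The Palais--Smale condition fails in the strong topology when, for instance, $f$ and $L$ are affine in $u$. Finally, the Hessian need not be Fredholm, so there is no Morse lemma. Nevertheless the conclusion survives.

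\begin{theorem*}
Let $\Omega^c$ be the space of admissible relaxed controls of cost less than $c$. Suppose that those of cost at most $b$ form a compact set.
\begin{enumerate}
\item If every extremal with cost in $[a,b)$ has Maslov index greater than $k$, then the pair $(\Omega^b,\Omega^a)$ is $k$-connected.
\item If $\Omega^b$ contains finitely many extremals of Maslov index at most $k$, and they are non-degenerate, then there is a $k$-connected map to $\Omega^b$ from a cell complex with one cell for each of them. The dimension of the cell is the Maslov index.
\end{enumerate}
\end{theorem*}

The first statement assumes nothing about the number, the structure or the corank of the extremals. In the second, a normal extremal of corank zero and index $m$ is called non-degenerate if it becomes a strict local minimum under $m$ suitable additional constraints. This notion also makes no reference to the structure of the control, and it turns sufficient conditions of optimality into a substitute for the Morse lemma. We verify it for two standard classes of extremals. We do not claim that it holds for generic data.

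Two observations drive the proofs. First, the time variations used in \cite{ab} can be allowed to depend on the value of the control. They then act continuously on the compact space of relaxed controls, and they are available at every point of it. Second, the corank in \eqref{eq:ab} is the number of negative directions that may be used up in restoring the boundary conditions. So it is $m$, and not the Morse index, that is semicontinuous and controls the topology.

For $k=0$ the first statement is a form of the second order necessary condition of Agrachev and Gamkrelidze \cite{ag}, \cite[Theorem 20.3]{as}. Morse theory for control problems was initiated by Agrachev and Vakhrameev \cite{av,vakh}, for systems of constant rank, whose admissible controls form a Hilbert manifold, possibly with corners. The closest result with singular boundary conditions is due to Agrachev, Boarotto and Lerario \cite{abl}. They prove, in the $H^1$ topology, that sub-Riemannian singular curves do not obstruct deformations if they have corank one, are strictly abnormal and violate the Goh condition. Such curves have infinite index. An index condition on abnormal curves was recently used to study small sub-Riemannian balls \cite{rr}. For smooth functionals, the use of general position to bound the index of a minimax point is due to Lazer and Solimini \cite{ls}, among others, and we borrow this idea. Our iteration is of Lyusternik--Graves type. The expansions used to verify non-degeneracy follow the methods known for minima \cite{mo,asz,abdl}; see \cite{am} for a recent treatment by Jacobi curves.

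The plan is as follows. In Subsection~\ref{sec:def} we define the variations and the index. In Subsection~\ref{sec:open} we prove a second order open mapping theorem for families of controls, which is the main analytic tool. The two parts of the theorem are proved in Subsections~\ref{sec:deform} and~\ref{sec:cells}. Subsection~\ref{sec:nonconj} gives criteria of non-degeneracy, and Subsection~\ref{sec:ex} contains examples and an application to compact Lie groups. Two proofs of a computational nature are placed in the appendices.

\section{Variations of relaxed controls}

\subsection{General definitions}\label{sec:def}

Let $M$ be an $n$-dimensional manifold, $U\subset\R^d$ a compact set and $N\subset M\times M$ a closed submanifold of codimension $r$. We assume that $f$ and $L$ are smooth on $\R^d\times M$. Dependence on time and a free final time are included by enlarging the state.

A \emph{relaxed control} is a positive measure $\mu=dt\otimes\mu_t$ on $[0,T]\times U$ that projects to the Lebesgue measure on $[0,T]$. The set $\cR$ of relaxed controls is convex and compact in the weak topology \cite{warga}, which we metrize by the Kantorovich norm. An ordinary control corresponds to $\mu_t=\delta_{u(t)}$. If $f$ and $L$ are affine in $u$ and the control ranges over a simplex, for example a segment, we take for $U$ the set of vertices. Then $\cR$ is just the set of ordinary controls with the weak topology of $L^2$.

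A pair $\omega=(q(0),\mu)$ determines a trajectory and a cost by
$$
\dot q=\int_U f(u,q)\,d\mu_t(u),\qquad J(\omega)=\int L(u,q(t))\,d\mu(t,u).
$$
Let $\Omega\subset M\times\cR$ be the set of pairs whose trajectory exists on $[0,T]$ and satisfies the boundary conditions. It is a locally compact metric space. We put
$$
\Omega^c=\{\omega\in\Omega: J(\omega)<c\}.
$$
A level $b$ is \emph{proper} if $\{\omega\in\Omega:J(\omega)\le b\}$ is compact. This holds whenever the corresponding trajectories stay in a compact subset of $M$.

Fix $\tw\in\Omega$. A chart at $\tilde q(0)$ identifies a neighbourhood of $\tw$ in $M\times\cR$ with an open subset of the convex set $\R^n\times\cR$. Composing $(q(0),q(T))$ with a local submersion that defines $N$, we get a map $F$ with values in $\R^r$ such that $\Omega=F^{-1}(0)$ near $\tw$. We write $G=(F,J)$.

\begin{definition}
A non-zero $\xi=(\xi',\nu)\in\R^r\times[0,\infty)$ is a \emph{multiplier} of $\tw$ if
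$$
\frac{d}{d\tau}\Big|_{\tau=0+}\langle\xi,G(\tw+\tau(\omega-\tw))\rangle\ge0\qquad\forall\,\omega\in\R^n\times\cR .
$$
The pair $(\tw,\xi)$ is then an \emph{extremal}. It is \emph{normal} if $\nu>0$ and \emph{abnormal} otherwise.
\end{definition}

This is the PMP for relaxed controls. With $h(u,\lambda)=\langle\lambda,f(u,q)\rangle-\nu L(u,q)$, it says that there is a solution of $\dot\lambda=\int\vec h(u,\lambda)\,d\tilde\mu_t$ over $\tilde q(t)$, with the transversality conditions given by $\xi'$, such that $\tilde\mu_t$ is concentrated on the maximum points of $h(\cdot,\lambda(t))|_U$. As usual, the maximum value does not depend on $t$.

Next we define two-sided variations. Consider the smooth compactly supported vector fields $\eta(t,\cdot)$ on $\R^d$ whose flows preserve $U$ for each fixed $t$. By Trotter's formula they form a vector space. Let $\cV$ be the space of triples $v=(\zeta,a,\eta)$, where $\zeta\in\R^n$, $a\in C^\infty([0,T]\times\R^d)$ and $\eta$ is such a field. Given $\omega=(q(0),\mu)$ and a small $v$, put
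$$
w(t,u)=1+a(t,u)-\frac1T\int a\,d\mu,\qquad \theta(t)=\int_{[0,t]\times U}w\,d\mu .
$$
Then $\theta$ is a bi-Lipschitz homeomorphism of $[0,T]$. The image $\mu'$ of $w\mu$ under the map $(t,u)\mapsto(\theta(t),e^{\eta(t,\cdot)}(u))$ is again a relaxed control, and we set
$$
\Phi(\omega,v)=(q(0)+\zeta,\mu'),\qquad G_\omega(v)=G(\Phi(\omega,v)).
$$
The following lemma is proved in Appendix~\ref{app:dep}.

\begin{lemma}\label{lem:reg}
The map $G$ is continuous near $\tw$. Moreover:
\begin{enumerate}
\item For fixed $\omega^\sharp$, the derivative $\partial_\tau G(\omega+\tau(\omega^\sharp-\omega))$ exists and is continuous in $(\omega,\tau)$ near $(\tw,0)$.
\item Let $W\subset\cV$ be finite-dimensional. Near $(\tw,0)$ the map $\Phi$ is continuous in $(\omega,v)$, $v\in W$, and $\dist(\Phi(\omega,v),\omega)\le C|v|$. The map $G_\omega(v)$ is smooth in $v$, and its derivatives are continuous in $(\omega,v)$.
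\end{enumerate}
\end{lemma}

At an extremal, $\langle\xi,G_{\tw}\rangle$ has zero differential at $0\in\cV$. Indeed, the $\zeta$-derivative vanishes by transversality, the $\eta$-derivative by the maximum condition, and the $a$-derivative because the maximum value of $h$ is constant. So the next definition does not depend on the charts. We write $dF$ for the differential of $F\circ\Phi(\tw,\cdot)$ at $0$.

\begin{definition}
The \emph{Hessian} of an extremal is the second differential of $\langle\xi,G_{\tw}\rangle$ at $0$, restricted to $\ker dF\subset\cV$. The \emph{corank} is the codimension of $dF(\cV)$ in $\R^r$. The \emph{Maslov index} is
$$
m(\tw,\xi)=\ind^-\Hess-\corank\in\mathbb Z\cup\{+\infty\}.
$$
For $k\ge0$ we denote by $\Cr_k$ the set of points of $\Omega$ that have a multiplier with $m\le k$.
\end{definition}

\begin{remark}
Suppose that the control is ordinary, $N=N_0\times\{q_T\}$, and $U$ is a polytope or a manifold with corners. Then $a$ gives the time variations of \cite{ab}, and $\eta$ gives a dense set of variations tangent to the faces of $U$. The index theorem of \cite[Section 2.2]{ab} reads
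$$
\ind^-\Hess=\tfrac12\big(\Li(\tilde\cL_{T+1},\tilde\Pi)-\Li(\tilde\cL_{-1},\tilde\Pi)\big)-n'+\dim\bigcap_s(\cL_s\cap\Pi).
$$
Here $\Li$ is the Leray index, $\cL_s$ is the Jacobi curve closed up at the vertical plane $\Pi$, and $n'$ is the dimension of the state space extended by the time variable. The last intersection is the annihilator of the image of the differential of the end-point map. Hence $m$ is the Maslov index of the closed Jacobi curve minus $n'$. This explains the name and gives a way to compute $m$. Our proofs use only the definition above.
\end{remark}

\begin{lemma}\label{lem:W}
We have $m(\tw,\xi)>k$ if and only if there is a subspace $W\subset\cV$ of dimension $r+k+1$ such that the Hessian is negative definite on $W\cap\ker dF$. The set $\Cr_k$ is closed.
\end{lemma}

\begin{proof}
If $m>k$, take a negative subspace of $\ker dF$ of dimension $\corank+k+1$, and add a subspace that $dF$ maps isomorphically onto its image. Conversely, for any $W$ of dimension $r+k+1$ we have $\dim(W\cap\ker dF)\ge\corank+k+1$.

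By Lemma~\ref{lem:reg}, being a multiplier is a closed condition on $(\omega,\xi)$ with $|\xi|=1$. By the same lemma and the compactness of the unit sphere of $W$, negativity on $W\cap\ker dF$ is an open condition.
\end{proof}

\subsection{An open mapping theorem for families}\label{sec:open}

There is no gradient flow on $\Omega$. Instead we prescribe new values of $F$ and $J$ for a whole family of controls and solve for the family. We need two versions of this statement. In the first we put
$$
\cG=(F,J),\qquad e=r+1,\qquad \cC=\{0\}\times(-\infty,0]\subset\R^e,\qquad j=k,
$$
and in the second
$$
\cG=F,\qquad e=r,\qquad \cC=\{0\}\subset\R^e,\qquad j=k+1 .
$$
In both cases $e+j=r+k+1$.

\begin{theorem}\label{thm:open}
Let $\tw\in\Omega\setminus\Cr_k$. In either case there are a neighbourhood $O$ of $\tw$ in $\R^n\times\cR$ and constants $\delta_0,C>0$ with the following property. Let $P$ be a compact polyhedron of dimension at most $j$, and let $\omega:P\to O$ and $z:P\to\R^e$ be continuous. Suppose that the defect
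$$
D(p)=\dist\big(\cG(\omega(p))-z(p),\cC\big)
$$
is everywhere at most $\delta\le\delta_0$. Then there is a continuous $\omega^*:P\to\R^n\times\cR$ such that
$$
\cG(\omega^*)-z\in\cC,\qquad \dist(\omega^*,\omega)\le C\sqrt\delta,\qquad \omega^*=\omega\ \text{ wherever } D=0 .
$$
\end{theorem}

\begin{proof}
Let $S$ be the set of unit vectors of the cone polar to $\cC$. Its elements have the form $(\xi',\nu)$ with $\nu\ge0$, where in the second case we put $\nu=0$. So each of them is either not a multiplier of $\tw$, or a multiplier with $m>k$.

\emph{Step 1.} We claim that each $\xi_0\in S$ has a neighbourhood $S_0$ in $S$ for which there are a neighbourhood $O_1$ of $\tw$ and constants $c,C,\ell_0>0$ with the following property. Given continuous maps
$$
\omega:P\to O_1,\qquad \ell:P\to[0,\ell_0],\qquad \xi:\{\ell>0\}\to S_0,
$$
and $\eps>0$, there is a continuous family $\omega'$, equal to $\omega$ where $\ell=0$, such that on $\{\ell>0\}$ the increment $\Delta=\cG(\omega')-\cG(\omega)$ satisfies
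\begin{equation}\label{eq:move}
\langle\xi,\Delta\rangle\le-c\ell+\eps,\qquad |\Delta|\le C\ell+\eps,\qquad \dist(\omega',\omega)\le C\sqrt\ell .
\end{equation}

If $\xi_0$ is not a multiplier, there is $\omega^\sharp$ such that $\langle\xi_0,\cG\rangle$ has negative derivative at $\tw$ in the direction of $\omega^\sharp$. By Lemma~\ref{lem:reg} we can take $\omega'=\omega+\ell(\omega^\sharp-\omega)$.

If $\xi_0$ is a multiplier, take $W$ from Lemma~\ref{lem:W} with a Euclidean norm. Write $\cG_\omega(v)=\cG(\Phi(\omega,v))$ for $v\in W$, and $A_\omega=d\cG_\omega(0)$. The form $\langle\xi_0,d^2\cG_{\tw}(0)\rangle$ is negative definite on $\ker A_{\tw}$. By compactness of the unit sphere and Lemma~\ref{lem:reg}, there are $c\in(0,1/2]$ and $C_1$ such that
\begin{equation}\label{eq:finsler}
\tfrac12\langle\xi,d^2\cG_\omega(v)(x,x)\rangle\le-c+C_1|A_\omega x|\qquad\forall x\in W,\ |x|=1,
\end{equation}
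for all $(\omega,v,\xi)$ close to $(\tw,0,\xi_0)$.

The linear maps $W\to\R^e$ that are not onto form a finite union of submanifolds of codimension at least $\dim W-e+1=j+1$. Approximate $p\mapsto A_{\omega(p)}$ by a piecewise linear map and add a small generic constant. Since $\dim P\le j$, we get a continuous family of surjective maps $\hat A(p)$ with $\|\hat A-A_\omega\|\le\eps/2$. Let $\hat A^+=\hat A^*(\hat A\hat A^*)^{-1}$, and on $\{\ell>0\}$ put
$$
\beta=\frac1{|\hat A^+\xi|},\qquad x=-\beta\hat A^+\xi,\qquad\text{so that}\qquad |x|=1,\quad \hat Ax=-\beta\xi .
$$
Let $\tau$ be the positive root of $\beta\tau+\tau^2=\ell$, and set $\omega'=\Phi(\omega,\tau x)$. Since $\tau\le\sqrt\ell$, this extends continuously by $\omega$ to $\{\ell=0\}$, and the last inequality of \eqref{eq:move} holds. Take $\ell_0$ so small that $\tau\le1$ and $C_1\tau\le1/2$. Taylor's formula and \eqref{eq:finsler} give
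$$
\langle\xi,\Delta\rangle\le-\beta\tau+\frac{\eps\tau}2+\tau^2\Big(-c+C_1\beta+\frac{C_1\eps}2\Big)\le-\frac{\beta\tau}2-c\tau^2+\eps\le-c\ell+\eps .
$$
Also $|\Delta|\le\beta\tau+\eps+C\tau^2$. This proves the claim.

\emph{Step 2.} We now reduce the bound on the defect by a fixed factor. Cover $S$ by finitely many neighbourhoods $S_1,\dots,S_I$ from Step~1, with common $O_1,c,C,\ell_0$, and take a subordinate partition of unity $\chi_i$. For $y\notin\cC$ write
$$
y-\mathrm{pr}_\cC\,y=D(y)\,\xi(y),\qquad D(y)=\dist(y,\cC),\quad\xi(y)\in S .
$$
The left-hand side is a $1$-Lipschitz function of $y$, and $D(y+\Delta)\le|D(y)\xi(y)+\Delta|$. Therefore
\begin{equation}\label{eq:defect}
D(y+\Delta)\le D(y)+\langle\xi(y),\Delta\rangle+\frac{|\Delta|^2}{2D(y)},\qquad |\xi(y+\Delta)-\xi(y)|\le\frac{2|\Delta|}{D(y)},
\end{equation}
the second inequality whenever $y+\Delta\notin\cC$.

Fix a continuous $\kappa:\R\to[0,1]$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$, and a small $\vartheta\in(0,1)$. For $i=1,\dots,I$ in turn, apply Step~1 with
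$$
\ell_i=\vartheta\delta\,\kappa(D/\delta)\,\chi_i(\xi),\qquad\eps=\vartheta^2\delta,
$$
where $D$ and $\xi$ are evaluated at $y=\cG(\omega)-z$ for the current family $\omega$. Each move changes $y$ by at most $(C+1)\vartheta\delta$, and it affects only points with $D>\delta/4$. By \eqref{eq:move} and \eqref{eq:defect}, after the $i$-th move the defect is at most
$$
D-c\ell_i+C_2\vartheta^2\delta,\qquad C_2=1+2(C+1)^2 .
$$
Choose $\vartheta$ so that $I(C+1)\vartheta\le1/8$, $IC_2\vartheta\le c/4$, and each $\chi_i$ varies by at most $1/(2I)$ between points at distance at most $3I(C+1)\vartheta$. This choice does not depend on $\delta$ or on the family.

If $D(p)\le3\delta/4$ at the start, then $D(p)\le7\delta/8$ after the $I$ moves. If $D(p)>3\delta/4$ at the start, then $D(p)\ge\delta/2$ throughout, and $\xi(p)$ stays within $3I(C+1)\vartheta$ of its initial value. Hence $\sum_i\ell_i(p)\ge\vartheta\delta/2$, and the final defect is at most $(1-c\vartheta/4)\delta$. In all cases the new defect is at most $\alpha\delta$, where $\alpha=\max(7/8,1-c\vartheta/4)<1$. The family has moved by at most $IC\sqrt\delta$, and points of zero defect have not moved.

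\emph{Step 3.} Repeat Step~2 with $\alpha\delta,\alpha^2\delta,\dots$ in place of $\delta$. The total displacement is at most $IC\sqrt\delta/(1-\sqrt\alpha)$. If $O$ and $\delta_0$ are small enough, all the families stay in $O_1$. They converge uniformly, and the limit is $\omega^*$.
\end{proof}

\section{Maslov index and Morse theory}

Recall that a pair $(X,A)$ is \emph{$k$-connected} if, for $j\le k$, every map $(B^j,\partial B^j)\to(X,A)$ of a ball is homotopic relative to the boundary to a map into $A$. A map is \emph{$k$-connected} if it is surjective on $\pi_j$ for $j\le k$ and injective for $j<k$, for all base points. Homology is singular homology.

\subsection{Deformation of sublevel sets}\label{sec:deform}

\begin{lemma}\label{lem:descent}
Let $Z\subset\Omega\setminus\Cr_k$ be compact and $\eps>0$. There is $\delta>0$ with the following property. Let $P$ be a compact polyhedron of dimension at most $k$, and let $\omega:P\to\Omega$ and $\ell:P\to[0,\delta]$ be continuous, with $\ell=0$ outside $\omega^{-1}(Z)$. Then there is a homotopy $\omega_t:P\to\Omega$ starting at $\omega$ such that
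$$
J(\omega_1)\le J(\omega)-\ell,\qquad\dist(\omega_t,\omega)\le\eps,\qquad \omega_t=\omega\ \text{ wherever }\ell=0 .
$$
\end{lemma}

\begin{proof}
Suppose first that $\omega(P)$ lies in a small neighbourhood of one point of $Z$. Apply the first case of Theorem~\ref{thm:open} with $z=(0,J(\omega)-\ell)$. The defect is $\ell$, and we get a family $\omega_1:P\to\Omega$ with the required cost, within $C\sqrt\delta$ of $\omega$. On the segments $(1-t)\omega+t\omega_1$ the map $F$ tends to zero uniformly as $\delta\to0$. It vanishes for $t=0,1$ and wherever $\ell=0$. The second case of Theorem~\ref{thm:open}, applied to $P\times[0,1]$ with $z=0$, turns these segments into the required homotopy.

In general, cover $Z$ by finitely many open sets $O_i'$, each relatively compact in a neighbourhood $O_i$ to which the previous paragraph applies. Take continuous functions $\chi_i\ge0$ with $\supp\chi_i\subset O_i'$ and $\sum\chi_i=1$ on $Z$. Put $\ell_i=\ell\cdot\chi_i\circ\omega$, and choose a subpolyhedron $P_i\subset\omega^{-1}(O_i')$ that is a neighbourhood of $\supp\ell_i$. We lower the cost by $\ell_i$ on $P_i$ for each $i$ in turn. Each homotopy is stationary where $\ell_i=0$, so it extends to $P$. For small $\delta$, the image of $P_i$ is still in $O_i$ when its turn comes, and the total displacement is less than $\eps$.
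\end{proof}

\begin{theorem}\label{thm:deform}
Let $a<b$, with $b$ proper. If every extremal with cost in $[a,b)$ has Maslov index greater than $k$, then the pair $(\Omega^b,\Omega^a)$ is $k$-connected.
\end{theorem}

\begin{proof}
Let $\omega:(B^j,\partial B^j)\to(\Omega^b,\Omega^a)$ with $j\le k$. Choose $a'<a\le b'<b$ so that $J\circ\omega\le a'$ on the boundary and $J\circ\omega\le b'$ everywhere. Since $\Cr_k$ is closed and $b$ is proper, we can take $a'$ so close to $a$ that the compact set $Z=\{a'\le J\le b'\}$ misses $\Cr_k$. Choose $\eps$ so that the closed $\eps$-neighbourhood of $Z$ in $\Omega$ lies in $\Omega^b$, and take $\delta$ from Lemma~\ref{lem:descent}. Apply that lemma with
$$
\ell=\min\big(\delta,\max(J\circ\omega-a',0)\big).
$$
The boundary does not move, and the new family satisfies $J\le\max(a',b'-\delta)$. After finitely many repetitions it satisfies $J\le a'$.
\end{proof}

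In particular, if all extremals with cost in $[a,b)$ have infinite index, then $\Omega^a\subset\Omega^b$ is a weak homotopy equivalence. We also get a minimax principle.

\begin{corollary}\label{cor:minimax}
Suppose that all levels are proper. Let $\Omega\to Y$ be a continuous map, for example the identity, and let $\alpha\ne0$ belong to the image of $H_k(\Omega)\to H_k(Y)$. Then
$$
c(\alpha)=\inf\{c:\ \alpha\text{ comes from }H_k(\Omega^c)\}
$$
is the cost of an extremal of Maslov index at most $k$.
\end{corollary}

\begin{proof}
The number $c=c(\alpha)$ is finite, because cycles are compact and $J$ is bounded below. If $\Cr_k$ had no point of cost $c$, it would have none with cost in some $[c-\eps,c+\eps]$. By Theorem~\ref{thm:deform} the map $H_k(\Omega^{c-\eps})\to H_k(\Omega^{c+\eps})$ would be onto, contrary to the definition of $c$.
\end{proof}

\subsection{Cells attached by non-degenerate extremals}\label{sec:cells}

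A multiplier of a point of corank zero is normal and unique up to a factor. We normalize it by $\nu=1$. The Maslov and Morse indices then coincide.

\begin{definition}\label{def:nondeg}
An extremal $\tw$ of corank zero and finite index $m$ is \emph{non-degenerate} if there is a continuous map $\pi$ from a neighbourhood of $\tw$ to $\R^m$, with $\pi(\tw)=0$ and with $\pi\circ\Phi(\tw,\cdot)$ smooth on finite-dimensional subspaces of $\cV$, such that:
\begin{enumerate}
\item $d\pi$ is an isomorphism on some $m$-dimensional subspace $V\subset\ker dF$ on which the Hessian is negative definite;
\item $\tw$ is a strict local minimum of $J$ on $\Omega\cap\pi^{-1}(0)$.
\end{enumerate}
\end{definition}

One should think of $\pi$ as $m$ isoperimetric constraints. In classical Morse theory it would be the projection onto the negative space of the Hessian.

\begin{theorem}\label{thm:cells}
Let $b$ be proper. Suppose that $\Cr_k\cap\Omega^b$ is finite and consists of non-degenerate extremals. Then there are a finite cell complex $Y$, with one cell of dimension $m(\omega)$ for each $\omega\in\Cr_k\cap\Omega^b$, and a $k$-connected map $Y\to\Omega^b$.
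\end{theorem}

\begin{proof}
We first cross a single level. Suppose that $\tw$, of cost $c$ and index $m$, is the only point of $\Cr_k$ with cost in $[c,b)$. We show that the inclusion $\Omega^c\subset\Omega^b$ extends to a $k$-connected map from $\Omega^c$ with one $m$-cell attached.

\emph{Step 1.} We build a family of concave discs in $\Omega$. Choose $W_0\subset\cV$ that $dF$ maps isomorphically onto $\R^r$. Let $B$ be the ball $|s|\le\sigma$ in $V$, and let $O$ be a convex open neighbourhood of $\tw$ in $\R^n\times\cR$. If both are small, the implicit function theorem gives a unique small $v(\omega,s)\in W_0$ such that
$$
\Psi(\omega,s)=\Phi(\omega,s+v(\omega,s))\in\Omega,\qquad\omega\in O,\ s\in B .
$$
The map $\Psi$ is continuous, and $\Psi(\omega,0)=\omega$ for $\omega\in\Omega$. The function $J_\omega(s)=J(\Psi(\omega,s))$ is smooth in $s$, with derivatives continuous in $(\omega,s)$. Moreover $dJ_{\tw}(0)=0$, and $d^2J_{\tw}(0)$ is the Hessian on $V$. Put $\chi=\Psi(\tw,\cdot)$.

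Decrease $\sigma$ and $O$ so that all $J_\omega$ are strictly concave, $\pi\circ\chi$ is a diffeomorphism of $B$ onto its image, and $\Psi(O\times B)$ lies in $\Omega^b$ and in a neighbourhood of $\tw$ on which
\begin{equation}\label{eq:min}
\omega\in\Omega,\ \pi(\omega)=0\quad\Longrightarrow\quad J(\omega)\ge c .
\end{equation}
Then $\chi(B\setminus0)\subset\Omega^c$. Keeping $\sigma$ fixed, shrink $O$ so that
$$
J_\omega(s)<c,\qquad|\pi(\Psi(\omega,s))-\pi(\chi(s))|<|\pi(\chi(s))|\qquad\forall\,\omega\in O,\ s\in\partial B .
$$
By degree theory $\pi\circ\Psi(\omega,\cdot)$ has a zero in $B$, so $\max J_\omega\ge c$ by \eqref{eq:min}. Hence for $\omega\in\Omega^c\cap O$ the origin is not a maximum of the concave function $J_\omega$, and the vector $g(\omega)=-\nabla J_\omega(0)$ is not zero. For such $\omega$ put $\hat y(\omega)=\sigma g(\omega)/|g(\omega)|$.

For $\omega\in\Omega\cap O$ and $y\in B$, consider the path
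$$
\Gamma_t(\omega,y)=\begin{cases}\Psi(\omega,2ty),&0\le t\le1/2,\\ \Psi\big((2-2t)\omega+(2t-1)\tw,\ y\big),&1/2\le t\le1.\end{cases}
$$
It joins $\omega$ to $\chi(y)$ in $\Omega^b$. If $\omega\in\Omega^c$ and $y=\hat y(\omega)$, it lies in $\Omega^c$: the first half by concavity, and the second because $y\in\partial B$.

\emph{Step 2.} Let $Y=\Omega^c\cup_\chi B$ be the space obtained by attaching $B$ along $\chi|_{\partial B}$, and let $\psi:Y\to\Omega^b$ be the natural map. Put $X=\Omega^c\cup(\Omega\cap O)$. We construct a map $\varrho:X\to Y$ such that $\psi\circ\varrho$ is homotopic to the inclusion $X\subset\Omega^b$.

The set $X\setminus\Omega^c$ is closed in $X$ and contained in $O$. Choose continuous $\varphi_0,\varphi_1:X\to[0,1]$ such that $\varphi_0>0$ on this set, $\varphi_1=1$ near $\supp\varphi_0$, and $\supp\varphi_1\subset O$. On $\Omega\cap O$ define
$$
y(\omega)=\frac{\sigma g(\omega)}{\max(|g(\omega)|,\varphi_0(\omega))}\in B .
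$$
This is continuous, and equals $\hat y$ where $\varphi_0=0$. Set
$$
\varrho(\omega)=\begin{cases}y(\omega)\in B&\text{in the interior of }\{\varphi_1=1\},\\ \Gamma_{\varphi_1(\omega)}(\omega,\hat y(\omega))\in\Omega^c&\text{in }(\Omega\cap O)\setminus\supp\varphi_0,\\ \omega\in\Omega^c&\text{outside }\supp\varphi_1 .\end{cases}
$$
These three open sets cover $X$, and the definitions agree on the overlaps. The required homotopy is $\Gamma_{t\varphi_1(\omega)}(\omega,y(\omega))$.

\emph{Step 3.} Let $B'\subset B$ be a concentric ball so small that $\varphi_1=1$ near $\chi(B')$. Put $Y'=\Omega^c\cup_\chi B'$, and let $\psi':Y'\to X$ be the natural map. We claim that $\varrho\circ\psi':Y'\to Y$ is a weak homotopy equivalence.

Since $y\ne0$ on $\Omega^c\cap O$, this map sends $Y'\setminus0$ to $Y\setminus0$, and it sends $B'$ to $B$. A map of excisive triads is a weak equivalence if it is so on both pieces and on their intersection \cite[Section 10.7]{may}. On $B'$ there is nothing to check. The spaces $Y'\setminus0$ and $Y\setminus0$ deformation retract radially onto $\Omega^c$. The induced self-map of $\Omega^c$ is $\Gamma_{\varphi_1(\omega)}(\omega,\hat y(\omega))$, which is homotopic to the identity by Step~1.

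It remains to consider $y\circ\chi:B'\setminus0\to B\setminus0$, which is homotopic to $\hat y\circ\chi$. The paths $\Gamma_t(\chi(s),\hat y(\chi(s)))$ lie in $\Omega^c$, so by \eqref{eq:min} they avoid the zeros of $\pi$. Thus $(\pi\circ\chi)\circ(\hat y\circ\chi)$ and $\pi\circ\chi$ are homotopic as maps $B'\setminus0\to\R^m\setminus0$. As $\pi\circ\chi:B\setminus0\to\R^m\setminus0$ is a homotopy equivalence, $\hat y\circ\chi$ is homotopic to the inclusion. The claim follows.

\emph{Step 4.} We show that, for $j\le k$, any map $\omega:(B^j,\partial B^j)\to(\Omega^b,\Omega^c\cup\{\tw\})$ is homotopic relative to the boundary to a map into $X$.

Choose $\eps$ so that the points of $\Omega$ within $3\eps$ of $\tw$ lie in $O$. There are $c'<c<c''<b$ such that the compact set
$$
Z=\{\omega\in\Omega:\ c'\le J(\omega)\le c'',\ \dist(\omega,\tw)\ge\eps\}
$$
misses $\Cr_k$. Take $\delta<c''-c$ from Lemma~\ref{lem:descent}, so small that the displacements are less than $\eps$ and keep $Z$ in $\Omega^b$. By Theorem~\ref{thm:deform} we may assume that $\omega$ takes values in $\Omega^{c+\delta}$. The compact set
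$$
P_1=\{p:\ J(\omega(p))\ge c,\ \dist(\omega(p),\tw)\ge2\eps\}
$$
lies in the interior of $\omega^{-1}(Z)$ and misses $\partial B^j$. Apply Lemma~\ref{lem:descent} with a function $\ell$ that equals $\delta$ on $P_1$ and vanishes on $\partial B^j$ and outside $\omega^{-1}(Z)$. The points of $P_1$ go below the level $c$. Every other point either was below $c$ and remains so, or ends within $3\eps$ of $\tw$.

\emph{Step 5.} The map $\psi$ is $k$-connected. Indeed, by Step~4 every element of $\pi_j(\Omega^b)$, $j\le k$, is represented in $X$, and by Step~2 it comes from $Y$. Now let a $j$-sphere in $Y$, $j<k$, be contractible in $\Omega^b$. By Step~3 it is homotopic to $\varrho\circ\psi'\circ\alpha$ for a sphere $\alpha$ in $Y'$. The sphere $\psi'\circ\alpha$ lies in $\Omega^c\cup\{\tw\}$, and by Step~2 it is contractible in $\Omega^b$. By Step~4 it is contractible in $X$, and we apply $\varrho$.

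\emph{Step 6.} If several points of $\Cr_k$ have the same cost, we carry out the construction simultaneously in disjoint neighbourhoods. Let $c_1<\dots<c_p$ be the costs of the points of $\Cr_k\cap\Omega^b$, and put $c_{p+1}=b$. By Theorem~\ref{thm:deform}, $\Omega^{c_1}$ is empty. Suppose that we have a $k$-connected map $Y_{i-1}\to\Omega^{c_i}$ from a cell complex. The cells of level $c_i$ have dimension at most $k$, so up to homotopy their attaching maps lift to cellular maps into $Y_{i-1}$. Attaching the same cells to the source and the target of a $k$-connected map keeps it $k$-connected. Composing with $\psi$, we obtain $Y_i\to\Omega^{c_{i+1}}$, and induction completes the proof.
\end{proof}

\begin{corollary}[Morse inequalities]
Under the assumptions of Theorem~\ref{thm:cells}, let $n_j$ be the number of extremals of Maslov index $j$ in $\Omega^b$, and let $b_j$ be the Betti numbers of $\Omega^b$ over any field. Then
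$$
\sum_{j=0}^l(-1)^{l-j}n_j\ \ge\ \sum_{j=0}^l(-1)^{l-j}b_j,\qquad l=0,\dots,k .
$$
\end{corollary}

\begin{proof}
These inequalities hold for the cell complex $Y$. Its Betti numbers equal $b_j$ for $j<k$, and its $k$-th Betti number is at least $b_k$.
\end{proof}

The extremals of index greater than $k$ are subject to no assumption here. They may be degenerate, abnormal and infinite in number.

\subsection{Non-conjugate extremals}\label{sec:nonconj}

We now relate Definition~\ref{def:nondeg} to the absence of Jacobi fields, for two classes of normal extremals.

An extremal with an ordinary control $\tilde u$ is \emph{piecewise regular} (compare \cite{am}) if there are times $0=t_0<\dots<t_{p+1}=T$ with the following properties.
\begin{enumerate}
\item On $[t_i,t_{i+1}]$ the control coincides with a smooth curve $u_i(t)$. Near this curve $U$ is a smooth submanifold, possibly of dimension zero, and $u_i(t)$ is a non-degenerate maximum of $h(\cdot,\lambda(t))|_U$.
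\item There are no other maximum points, and $u_{i-1}(t_i)\ne u_i(t_i)$ for $1\le i\le p$.
\item For $1\le i\le p$, the derivative $d_i$ at $t=t_i$ of $h(u_i(t_i),\lambda(t))-h(u_{i-1}(t_i),\lambda(t))$ is positive.
\end{enumerate}
This class contains the smooth regular extremals and the bang-bang extremals with simple regular switchings.

For the second class let $U=\{-1,1\}$, so that a relaxed control is a function $u(t)\in[-1,1]$ and $h=h_0+uh_1$. Put $\phi(t)=h_1(\lambda(t))$ and $R(t)=\{h_1,\{h_0,h_1\}\}(\lambda(t))$; thus $R$ is the coefficient of $u$ in $\ddot\phi$. An extremal is \emph{bang-singular} if the zero set of $\phi$ consists of finitely many points $t_i\in(0,T)$ with $\dot\phi(t_i)\ne0$, and of finitely many closed intervals on which $R>0$ and $|\tilde u|<1$ almost everywhere.

In both cases the second variation extends by continuity to a Hilbert space $\cH$, described in Appendix~\ref{app:exp}. Its elements are variations of the initial point, of the switching times, and of the control on regular arcs or of its primitive on singular arcs. The kernel of the extended Hessian is the space of Jacobi fields that satisfy the boundary conditions. We call the extremal \emph{non-conjugate} if it has corank zero and this kernel is trivial.

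\begin{proposition}\label{prop:nonconj}
A non-conjugate piecewise regular or bang-singular extremal is non-degenerate.
\end{proposition}

The proof is given in Appendix~\ref{app:exp}.

\subsection{Examples}\label{sec:ex}

\begin{example}
Let $\dot x=u$, $|u|\le1$, $x(0)=x(T)=0$ and $L=-x^2$. The space $\Omega$ is convex, and there are no abnormal extremals. Along a normal one, $\dot\lambda=-2x$, $u=\operatorname{sign}\lambda$, and $|\lambda|+x^2$ is constant. If the constant is zero, we get the singular extremal $x\equiv0$, whose index is infinite. Otherwise $x$ is one of the two sawtooth functions with $j\ge1$ equal teeth of alternating sign, and its cost is $c_j=-T^3/(12j^2)$.

Varying the switching times changes the heights $a_i$ of the teeth subject to $\sum a_i=T/2$, and $J=-\frac23\sum a_i^3$. So these extremals are non-conjugate and have index $j-1$. For $c_j<c\le c_{j+1}$, Theorem~\ref{thm:cells} gives $\Omega^c$ two cells in each dimension from $0$ to $j-1$. By Theorem~\ref{thm:deform} the pair $(\Omega,\Omega^c)$ is $(j-1)$-connected. Hence $\Omega^c$ has the homology of $S^{j-1}$. The singular extremal is the global maximum of $J$, but it contributes nothing to the topology.
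\end{example}

\begin{example}
Chattering extremals can be non-degenerate. Consider Fuller's problem $\ddot x=u$, $|u|\le1$, $L=x^2$, with end-points such that the minimizer reaches the origin after infinitely many switchings and then rests there on an interval \cite{zb}. Let $\pi=\int\rho x\,dt$, where $\rho\ne0$ is smooth and supported in that interval. Subtract $\kappa\pi^2$ from the cost; after adding $t$ and the running value of $\pi$ to the state, the problem again has the form \eqref{eq:problem}. The old minimizer remains an extremal of corank zero. Its Hessian is a non-negative form minus $2\kappa(d\pi)^2$, so for large $\kappa$ the index is one. On $\{\pi=0\}$ the extremal is a strict minimum, by strict convexity. Thus Definition~\ref{def:nondeg} holds with $m=1$.
\end{example}

We end with an application that needs no hypothesis on the extremals. Let $K$ be a compact connected semisimple Lie group. Consider the time-optimal problem for an invariant system $\dot q=qA(u)$, $u\in U$, such that the $A(u)$ generate the Lie algebra. Rigid body and closed quantum systems with drift and bounded controls are of this type. To put the problem in the form \eqref{eq:problem}, take $T=1$, add the duration $\tau>0$ as a constant state with free boundary values, and set $\dot q=\tau qA(u)$, $L=\tau$.

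\begin{corollary}
Let $q_0\ne q_1$. There are $c,C>0$ such that, for every $j\ge1$, the points $q_0,q_1$ are joined by an extremal of Maslov index at most $2j$ and of duration between $cj-C$ and $Cj$.
\end{corollary}

\begin{proof}
All levels are proper, since the duration is bounded away from zero. The system is controllable \cite{js}. By Krener's theorem \cite[Chapter 8]{as}, there is a piecewise constant control whose end-point is a submersive function of the durations of its pieces. Complete its trajectory to a loop at the identity, and repeat the loop until it becomes contractible; this is possible because $\pi_1(K)$ is finite. Varying the durations and using invariance, we get admissible paths from $x$ to $y$ for all close $x,y\in K$. They depend continuously on $(x,y)$ and are homotopic, continuously in $(x,y)$, to the short geodesics. By subdivision, any compact family of paths with fixed ends is homotopic to a family of admissible ones.

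The rational homology of the space of contractible based loops in $K$ is a polynomial algebra, with a generator $\alpha$ of degree two \cite{bott}. Represent $\alpha$ by a cycle of admissible loops. Concatenate $j$ copies of it with a fixed admissible path from $q_0$ to $q_1$. This gives a non-zero class $\alpha_j$ of degree $2j$ in the space of all paths from $q_0$ to $q_1$, with $c(\alpha_j)\le Cj$. On the other hand, the map from $\Omega^b$ to this path space factors up to homotopy through a manifold of broken geodesics of dimension $O(b+1)$. Hence $c(\alpha_j)\ge cj-C$. Now apply Corollary~\ref{cor:minimax}.
\end{proof}

\section*{Appendices}
\appendix

\section{Dependence on the relaxed control}\label{app:dep}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Add the cost to the state, and let $\hat f=(f,L)$. Consider an equation
$$
\dot x=\int_Ug(t,u,x,z)\,d\mu_t+\int_Ug^\sharp(t,u,x,z)\,d\mu^\sharp_t,
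$$
where $g,g^\sharp$ are smooth, $\mu^\sharp$ is fixed and $z$ is a finite-dimensional parameter. If $\mu^i\to\mu$ in $\cR$, then the integrals of a continuous function over $[0,t]\times U$ converge uniformly in $t$, because all these measures project to the Lebesgue measure. By Gronwall's inequality, the solution depends continuously on $(x(0),z,\mu)$. It is smooth in $(x(0),z)$. Its derivatives, together with the solution itself, satisfy systems of the same form, so they are continuous too.

For the first statement take $z=\tau$, $g=(1-\tau)\hat f$ and $g^\sharp=\tau\hat f$. For the second, note that the trajectory of $\Phi(\omega,v)$, evaluated at time $\theta(t)$, solves
$$
\dot x=\int_Uw(t,u)\,\hat f\big(e^{\eta(t,\cdot)}(u),x\big)\,d\mu_t ,
$$
and that $\theta(T)=T$. The right-hand side depends smoothly on $v$ and on the finitely many numbers $\int a_i\,d\mu$, where $a_i$ come from a basis of $W$. These numbers are continuous in $\mu$. Finally, for any Lipschitz function $g$,
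$$
\int g\,d\mu'=\int g\big(\theta(t),e^{\eta(t,\cdot)}(u)\big)\,w\,d\mu .
$$
Here $\theta$ depends continuously on $(\mu,v)$ in the uniform norm, and $\theta(t)-t$, $e^{\eta}(u)-u$ and $w-1$ are $O(|v|)$. This gives the continuity of $\Phi$ and the bound on the distance.
\end{proof}

\section{Second order expansions and proof of Proposition~\ref{prop:nonconj}}\label{app:exp}

Put $\Lambda=\langle\xi,G\rangle$ with $\nu=1$. By \emph{test functionals} we mean the components of $F$ and the functions
\begin{equation}\label{eq:test}
\pi(\omega)=g^0(q(0))+\int g(t,u)\,d\mu
\end{equation}
with smooth $g^0$ and $g$. For each of the two classes we construct a Hilbert space $\cH$, a quadratic form $Q$ on it, a linear map $\iota:\cV\to\cH$ with dense image, and a continuous linear form $d\pi$ on $\cH$ for each test functional. The form $Q$ will be the sum of a coercive form and a weakly continuous one, and the following will hold.
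\begin{enumerate}
\item[(i)] Along $\Phi(\tw,sv)$, the increment of $\Lambda$ is $s^2Q(\iota v)+o(s^2)$, and that of a test functional is $s\,d\pi(\iota v)+o(s)$.
\item[(ii)] The differentials of the functionals \eqref{eq:test} separate the points of $\cH$.
\item[(iii)] Let $\omega_i\to\tw$, $\omega_i\ne\tw$ and $\Lambda(\omega_i)\le\Lambda(\tw)$. Then, along a subsequence, there are $\eps_i>0$ and $w\in\cH\setminus0$ such that $Q(w)\le0$ and $(\pi(\omega_i)-\pi(\tw))/\eps_i\to d\pi(w)$ for all test functionals.
\end{enumerate}
By (i), the extended Hessian is $2Q$ restricted to $\cH_0=\ker dF\subset\cH$.

\emph{Step 1.} These properties imply the proposition. Since $\cH_0$ has finite codimension, $\iota(\cV)\cap\cH_0$ is dense in it. So the index $m$ of the extremal is the index of $Q|_{\cH_0}$, which is finite. Choose a negative subspace $V\subset\ker dF$ with basis $v_1,\dots,v_m$. On the $Q$-orthogonal complement of $\iota V$ in $\cH_0$, the form $Q$ is non-negative and has no kernel. Being coercive up to a weakly continuous term, it is coercive there.

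By (ii), we can approximate the linear forms $Q(\iota v_i,\cdot)$ in norm by the differentials of functionals $\pi_i$ of type \eqref{eq:test} that vanish at $\tw$. If the approximation is close enough, then $d\pi$ is an isomorphism on $V$, and $Q$ is positive definite on $\cH_0\cap\ker d\pi$. If $\tw$ were not a strict local minimum on $\Omega\cap\pi^{-1}(0)$, then (iii) would give a non-zero $w\in\cH_0\cap\ker d\pi$ with $Q(w)\le0$.

\emph{Step 2.} Using a smooth family of charts along the trajectory, we may suppose that the state $x$ lies in a Euclidean space, with $f$ and $L$ depending on $t$. Write $z=x-\tilde x$, $\zeta=z(0)$ and $h(u,x)=\langle\lambda(t),f\rangle-L$. Integrating $\frac d{dt}\langle\lambda,z\rangle$ and using the transversality conditions, we get
\begin{equation}\label{eq:exp}
\Lambda(\omega)-\Lambda(\tw)=-\int\big(h(u,x)-h(\tilde u,\tilde x)-h_x(\tilde u,\tilde x)z\big)\,d\mu+\beta(\zeta,z(T))+O(\|z\|_\infty^3),
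\end{equation}
where the quadratic form $\beta$ comes from the boundary conditions.

\emph{Step 3.} Consider a piecewise regular extremal. Put
$$
E(t,u)=h(\tilde u(t),\tilde x(t))-h(u,\tilde x(t))\ge0,\qquad\gamma=\int E\,d\mu,\qquad\eps^2=|\zeta|^2+\gamma .
$$
Continue each $u_i(t)$ slightly beyond its interval as a local maximum point. We split $[0,T]\times U$ into three kinds of regions.
\begin{itemize}
\item In the region $A$, the point $u$ is close to $\tilde u(t)$. There $E=-\frac12h_{uu}(u-\tilde u,u-\tilde u)(1+o(1))$, where $h_{uu}$ is the Hessian of $h|_U$.
\item In the region $B_i$, the time $t$ is close to $t_i$, and $u$ is close to the branch $u^*(t)\in\{u_{i-1}(t),u_i(t)\}$ that is not in use at time $t$. There $E\ge(1-o(1))d_i|t-t_i|+c|u-u^*(t)|^2$.
\item On the rest, $E\ge c>0$.
\end{itemize}
Here $o(1)$ refers to the size of the regions. Let $b_i^\pm$ be the $\mu$-measures of the parts of $B_i$ with $\pm(t-t_i)>0$. Since $\mu$ projects to the Lebesgue measure,
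\begin{equation}\label{eq:mass}
\int_{B_i}|t-t_i|\,d\mu\ge\tfrac12\big((b_i^+)^2+(b_i^-)^2\big),
\end{equation}
so $b_i^\pm=O(\eps)$. Let $\rho_i$ be the projection to the time axis of $\operatorname{sign}(t-t_i)\,\mu|_{B_i}$. Put $\tau_i=b_i^+-b_i^-$ and $v(t)=\int_{A_t}(u-\tilde u(t))\,d\mu_t$, where $A_t$ is the section of $A$. Then $\|v\|_{L^2}=O(\eps)$.

Let $g(t,u)$ be smooth in $u$, with $g$ and its $u$-derivatives Lipschitz in $t$, and write $[g]_i=g(t_i,u_{i-1}(t_i))-g(t_i,u_i(t_i))$. The bounds on $E$ and the Cauchy--Schwarz inequality show that the projection of $(g(t,u)-g(t,\tilde u(t)))\mu$ to the time axis equals
\begin{equation}\label{eq:lin}
g_uv\,dt+\sum_i[g]_i\,\rho_i
\end{equation}
up to a measure of total variation $O(\eps^{3/2})$. With $g=f$, Gronwall's inequality gives $\|z\|_\infty=O(\eps)$.

Let $\cH=\R^n\times L^2(\tilde u^*TU)\times\R^p$. Along a subsequence of any sequence $\omega\to\tw$, $\omega\neq\tw$, the triples $(\zeta,v,\tau)/\eps$ converge weakly to some $w=(\hat\zeta,\hat v,\hat\tau)$. It belongs to $\cH$, because the component of $v$ normal to $U$ is $O(\eps^2)$ in $L^1$. The measures $\rho_i/\eps$ concentrate at $t_i$. So $z/\eps$ converges boundedly, and locally uniformly away from the $t_i$, to the solution $\hat z$ of
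$$
\dot{\hat z}=f_x\hat z+f_u\hat v,\qquad\hat z(0)=\hat\zeta,\qquad\hat z(t_i+)-\hat z(t_i-)=[f]_i\hat\tau_i .
$$
Together with \eqref{eq:lin}, this gives the convergence of the increments of test functionals. For \eqref{eq:test} we find $d\pi(w)=dg^0\hat\zeta+\int g_u\hat v\,dt+\sum[g]_i\hat\tau_i$, and (ii) follows.

Near $t_i$ we have $z(t)/\eps=\hat z(t_i-)+[f]_i\,\rho_i([0,t])/\eps+o(1)$. Since $\rho_i$ has no atoms, $\eps^{-2}\int z\,d\rho_i\to\hat z(t_i-)\hat\tau_i+\frac12[f]_i\hat\tau_i^2$. Hence, by \eqref{eq:exp} and \eqref{eq:lin}, $(\Lambda(\omega)-\Lambda(\tw)-\gamma)/\eps^2$ tends to
$$
Q_c(w)=\beta(\hat\zeta,\hat z(T))-\int\Big(h_{xu}(\hat z,\hat v)+\tfrac12h_{xx}(\hat z,\hat z)\Big)dt-\sum_i[h_x]_i\Big(\hat z(t_i-)\hat\tau_i+\tfrac12[f]_i\hat\tau_i^2\Big).
$$
This form is weakly continuous. Shrinking the regions $A$ and $B_i$ removes a set of measure $O(\eps^2)$ and does not change $w$. So Jensen's inequality, weak lower semicontinuity and \eqref{eq:mass} give
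$$
\liminf\frac\gamma{\eps^2}\ge Q_+(w):=-\frac12\int h_{uu}(\hat v,\hat v)\,dt+\frac12\sum_id_i\hat\tau_i^2 .
$$
We put $Q=Q_++Q_c$. If $\Lambda(\omega)\le\Lambda(\tw)$ along the sequence, then $Q(w)\le0$. If we had $w=0$, then $\gamma/\eps^2\to1$ and $Q_c(w)=0$, which is incompatible with $\Lambda(\omega)\le\Lambda(\tw)$. This proves (iii).

For a variation $(\zeta,a,\eta)\in\cV$ multiplied by $s$, write $\theta(t)=t+s\vartheta(t)$. The new control switches at the times $t_i+s\vartheta(t_i)$. Outside the intervals between the old and the new switching times, it equals $\tilde u+s(\eta-\vartheta\dot{\tilde u})+o(s)$. The computation above, with $s$ in place of $\eps$, applies with
$$
w=\iota(\zeta,a,\eta)=\big(\zeta,\ \eta(t,\tilde u)-\vartheta\dot{\tilde u},\ (\vartheta(t_i))_i\big),
$$
and now $\gamma/s^2\to Q_+(w)$. This proves (i). The image of $\iota$ is dense, since the $\vartheta(t_i)$ are arbitrary and the fields $\eta(t,\tilde u(t))$ are dense in $L^2(\tilde u^*TU)$.

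\emph{Step 4.} Consider a bang-singular extremal. Add the cost to the state, and write the system as $f_0+uf_1$. Put $y(t)=\int_0^t(u-\tilde u)\,dt'$ and $y_T=y(T)$; note that $y\to0$ uniformly as $\omega\to\tw$. Following Goh, write the state as $e^{y(t)f_1}(x(t))$. Then
$$
\dot x=(e^{-yf_1})_*f_0(x)+\tilde uf_1(x),
$$
and the final state is $e^{y_Tf_1}(x(T))$. We regard $y$ as the control of this system. At $y=0$, the first two derivatives of its Hamiltonian in $y$ are $-\dot\phi$ and $-R$.

Let $\eps^2=|\zeta|^2+\|y\|_{L^2}^2+y_T^2$. Then $z$ is $O(\eps)$ and differs from its linearization by $O(\eps^2)$, uniformly in $t$. Apply \eqref{eq:exp}, whose boundary terms now depend on $y_T$ too. The linear part is $\int\dot\phi y\,dt-\phi(T)y_T=\int|\phi|\,|u-\tilde u|\,dt=:\gamma$. We obtain
\begin{equation}\label{eq:goh}
\Lambda(\omega)-\Lambda(\tw)=\gamma+\frac12\int Ry^2dt+Q_c(\zeta,y,y_T)+o(\eps^2),
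\end{equation}
where $Q_c$ is a weakly continuous quadratic form on $\R^n\times L^2\times\R$. Up to $O(\eps^2)$, the increments of test functionals are continuous linear forms in $(\zeta,y,y_T)$. The integral in \eqref{eq:test} is a constant plus $\int g_1(t)u\,dt$, and its increment is $g_1(T)y_T-\int\dot g_1y\,dt$. This gives (ii).

Let $\cH$ consist of the triples $(\zeta,y,y_T)$ such that $y$ is constant on each bang arc, equal to $0$ on a bang arc that starts at time $0$, and equal to $y_T$ on one that ends at time $T$. Denote by $[y]_i$ the jump at $t_i$, and put
$$
Q=\frac12\int Ry^2dt+\frac14\sum_i|\dot\phi(t_i)|\,[y]_i^2+Q_c .
$$
It is coercive up to a weakly continuous term, because $R>0$ on the singular arcs and the remaining components are finite-dimensional.

Take a sequence as in (iii), and let $w$ be a weak limit of $(\zeta,y,y_T)/\eps$. By \eqref{eq:goh}, $\gamma=O(\eps^2)$. So $\int|u-\tilde u|\,dt=O(\eps^2)$ on any compact set where $\phi\ne0$. Let $b^\pm$ be the integrals of $|u-\tilde u|$ over short intervals on the two sides of $t_i$. Since $|u-\tilde u|\le2$, these intervals contribute at least
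$$
(1-o(1))\,\tfrac14|\dot\phi(t_i)|\big((b^+)^2+(b^-)^2\big)
$$
to $\gamma$, while $y$ changes across them by $\pm(b^+-b^-)$. It follows that $w\in\cH$. It also follows that $y/\eps$ has bounded variation, and hence converges strongly in $L^2$, outside any neighbourhood of the singular arcs. On a small such neighbourhood $R\ge c>0$. Weak lower semicontinuity in \eqref{eq:goh} now gives $Q(w)\le0$. If we had $w=0$, all the norm of $y/\eps$ would concentrate in this neighbourhood, and \eqref{eq:goh} would be at least $(c/2-o(1))\eps^2>0$. This proves (iii).

Finally, take $v=(\zeta,a,\eta)$; the field $\eta$ acts trivially. We may assume that $\int a\,d\tilde\mu=0$. Put
$$
\vartheta(t)=\int_{[0,t]\times U}a\,d\tilde\mu,\qquad\alpha(t)=\int_{[0,t]\times U}ua\,d\tilde\mu .
$$
For $\Phi(\tw,sv)$ we have $y(t+s\vartheta(t))=s\alpha(t)-\int_t^{t+s\vartheta(t)}\tilde u\,dt'$. Hence $(s\zeta,y,y_T)/s$ converges strongly to
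$$
\iota v=(\zeta,\ \alpha-\tilde u\vartheta,\ \alpha(T))\in\cH .
$$
On the bang arcs, the control changes only within $O(s)$ of their ends. A switching $t_i$ contributes $s^2|\dot\phi(t_i)|\vartheta(t_i)^2+o(s^2)$ to $\gamma$, and the jump of $\alpha-\tilde u\vartheta$ there is $\pm2\vartheta(t_i)$. A junction with a singular arc contributes $o(s^2)$, because $\phi$ is $C^1$ and $\phi=\dot\phi=0$ there. So (i) follows from \eqref{eq:goh}.

To see that $\iota$ has dense image, note that it is continuous in $a\in L^2(\tilde\mu)$, so we may use any $a$ from this space. We can give $\vartheta$ arbitrary values at the $t_i$ while keeping it zero on the singular arcs. There both points of $U$ have positive weight, so $\dot\alpha$ can still be chosen in a dense subset of $L^2$. Absolutely continuous functions with prescribed end values are dense in $L^2$ of an interval, and the density follows. This completes the proof of Proposition~\ref{prop:nonconj}. \qed

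\end{document}
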